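# A norm-free α-theory for exact and inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale's invariant $\alpha$ depends on the choice of a norm. For analytic maps in finite dimension we define, by one matrix inequality, an invariant $\bar\alpha$ that involves no norm and satisfies $\bar\alpha\le\inf\alpha\le(1+\sqrt2)\bar\alpha$, where the infimum is over all norms. Newton's method converges if $\bar\alpha<3-2\sqrt2$. So does the inexact Newton method, under a quadratic residual control with an explicit tolerance. If $\bar\alpha<(\sqrt2-1)(\sqrt{41}-5)/4$, the initial point is an approximate zero in the sense of the residual, for a suitable inner product norm. All three constants are best possible uniformly in the dimension. For polynomial maps in dense form, we compute a certificate that is as good, up to a factor $1+\varepsilon$, as Smale's invariant in every norm of distortion at most $\kappa$. The time is polynomial in the input size, $\log\kappa$ and $\log(1/\varepsilon)$.

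**Keywords:** Nonlinear equation; Inexact Newton method; $\alpha$-theory; Approximate zero; Matrix majorant

## 1. Introduction

Let $X$ be $\mathbb R^N$ or $\mathbb C^N$, let $f$ be an $X$-valued map that is analytic near $x_0\in X$, and suppose that $f'(x_0)$ is invertible and $f(x_0)\ne0$. We identify $f$ with the sum of its Taylor series at $x_0$, which changes nothing for polynomial or entire maps. We consider the following method for solving $f(x)=0$.

**Algorithm 1.1.** For $n=0,1,\dots$, compute a step $s_n$ with $f'(x_n)s_n=-f(x_n)+r_n$, where the residual $r_n$ obeys a prescribed control, and put $x_{n+1}=x_n+s_n$.

This is the inexact Newton method [6]. It is Newton's method when $r_n\equiv0$. Smale's $\alpha$-theory [20] predicts convergence from the data

$$b=-f'(x_0)^{-1}f(x_0),\qquad B_k=-f'(x_0)^{-1}\frac{f^{(k)}(x_0)}{k!}\quad(k\ge2).$$

Given a norm on $X$, and the induced norms of multilinear maps, one sets

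$$\beta=\|b\|,\qquad\gamma=\sup_{k\ge2}\|B_k\|^{1/(k-1)},\qquad\alpha=\beta\gamma .$$

Smale proved that $x_0$ is an approximate zero if $\alpha<0.1307$. Wang and Han [23,22] found the best constants: $\alpha_*:=3-2\sqrt2$ for convergence and $(13-3\sqrt{17})/4$ for approximate zeros.

Shen and Li [18] carried the theory over to Algorithm 1.1 with the control

$$\|f'(x_0)^{-1}r_n\|\le\eta\,\|f'(x_0)^{-1}f(x_n)\|^2. \tag{1.1}$$

Ferreira and Svaiter [10] later allowed a fixed relative residual whenever $\alpha<\alpha_*$. See [2] for another refinement of the semi-local analysis.

These criteria take the norm as given. They are invariant under linear changes of the equations [7], but not of the unknowns, although Newton's method is invariant under both. A point may therefore fail the test only because the norm was badly chosen.

The choice is also limited by cost. The Euclidean $\gamma$ of a real quadratic map is a tensor spectral norm, which is NP-hard to compute [12]. Algorithms use upper bounds that may lose factors growing with the dimension [19,11,5], or a norm in which $\|B_k\|$ is explicit, such as the $l_1$-norm in [18, Example 4.1]. The quantity one would like to test is

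$$\hat\alpha:=\inf\{\alpha:\ \|\cdot\|\text{ is a norm on }X\}.$$

The purpose of this paper is to show that one tractable test does the work of all norms, with no loss in the constant $\alpha_*$. Regard $B_k$ as an $N\times N^k$ matrix, order Hermitian matrices by semidefiniteness, and put

$$\mathcal G(Q)=\sum_{k\ge2}B_k\,Q^{\otimes k}B_k^*\qquad(Q\ge0).$$

**Definition 1.1.** A *certificate* is a pair $(z,P)$, with $z>0$ and $P$ positive definite, such that

$$z^{-1}bb^*+\mathcal G(P)\le P. \tag{1.2}$$

Its *value* is $\sqrt{\alpha_*z}$, and its norm is $|v|_P=(v^*P^{-1}v)^{1/2}$. The infimum of the values of all certificates is denoted by $\bar\alpha$.

A change of unknowns $x=Tx'$ replaces $P$ by $T^{-1}P(T^{-1})^*$. Hence $\bar\alpha$ is invariant under linear changes of both equations and unknowns. We prove the following.

- In every dimension, $\bar\alpha\le\hat\alpha\le(1+\sqrt2)\bar\alpha$ (Theorem 3.1).
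- A certificate of value $a$ with $a(1+1.1\eta)^2<\alpha_*$ guarantees convergence of every sequence that satisfies (1.1) in the norm $|\cdot|_P$ (Theorem 4.1).
- For dense polynomial maps, a certificate within a factor $1+\varepsilon$ of any norm of distortion at most $\kappa$ is found by $O(\log(N\kappa/\varepsilon))$ linear solves, once a target value is given (Theorem 5.1). For fixed degree, the best such norm admits a polynomial-time approximation scheme (Corollary 5.1). In contrast, the inequality $\hat\alpha\le1$ is undecidable (Proposition 3.1).
- The best constant for approximate zeros in terms of $\bar\alpha$ is $0.14529\ldots$ (Theorem 6.2).

We treat only analytic maps in finite dimension. Our tolerances refer to norms produced by the certificate, and must be rescaled if residuals are measured in another norm.

Several ideas come from elsewhere. Optimizing over norms goes back to the joint spectral radius of Rota and Strang [16]. Its approximation by ellipsoids and tensor powers [1,3] is the linear model for Sections 3 and 5. Growth rates of bilinear maps are studied in [17,15], and a fixed point equation like (1.2) gives the Gram matrix of a weighted tree automaton [14]. Majorants in ordered spaces are due to Kantorovich [13], and the gain of one bit per Newton step for monotone systems appears in [8,21]. We account for residuals as in [10]. To our knowledge, the invariant $\bar\alpha$ and its $\alpha$-theory are new.

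## 2. Preliminaries

Let $g(t)=t^2/(1-t)=\sum_{k\ge2}t^k$ and $\bar t=1-1/\sqrt2$. Then

$$\alpha_*+g(\bar t)=\bar t,\qquad\sqrt{\alpha_*}=\sqrt2-1 .$$

For $0<y<\alpha_*$, the function $\varphi(t)=y-t+g(t)$ has two zeros $t^*<\bar t<t^{**}$. Let $\{\tau_n\}$ be its Newton sequence with $\tau_0=0$, and write $\varphi_n=\varphi(\tau_n)$ and $\Delta_n=\tau_{n+1}-\tau_n$. Define $q=q(y)\in(0,1)$ by

$$\frac q{(1+q)^2}=\frac y{(1-y)^2}. \tag{2.1}$$

Then $q\ge y$, and $q$ increases with $y$. The first lemma is known; see [23,22] and [18, Section 2].

**Lemma 2.1.** *The sequence $\{\tau_n\}$ increases to $t^*$, and $\dfrac{t^*-\tau_n}{t^{**}-\tau_n}=\dfrac{t^*}{t^{**}}\,q^{2^n-1}$. Consequently*

$$t^*-\tau_n\le q^{2^n-1}t^*,\qquad\varphi_{n+1}\le q^{2^n}\varphi_n,\qquad\lim_n\varphi_n^{2^{-n}}=\lim_n\Delta_n^{2^{-n}}=q .$$

Our majorants are pairs $U=(t,Q)$ of a real number and a Hermitian matrix, ordered componentwise. We write $U>0$ if $t>0$ and $Q$ is positive definite. Put $\Gamma(U)=(g(t),\mathcal G(Q))$. This is a sum of multilinear maps of degree at least two that preserve nonnegativity.

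For $U,S\ge0$, define $\mathcal R$ by

$$\Gamma(U+S)=\Gamma(U)+\Gamma'(U)S+\mathcal R(U,S).$$

Wherever the series converge, the three terms are nonnegative and nondecreasing in their arguments. For $0\le\omega\le1$ we have

$$\Gamma(\omega U)\le\omega^2\Gamma(U),\qquad\mathcal R(U,\omega S)\le\omega^2\mathcal R(U,S),\qquad2\mathcal R(U,S)\le\big(\Gamma'(U+S)-\Gamma'(U)\big)S. \tag{2.2}$$

The last inequality holds because a term of $\mathcal R$ of degree $j\ge2$ in $S$ occurs $j$ times on the right.

This notation, and the next lemma, also apply to either component alone. For example, in the scalar case

$$\varphi_{n+1}=\mathcal R(\tau_n,\Delta_n)\ge\Delta_n^2\ge\varphi_n^2. \tag{2.3}$$

**Lemma 2.2.** *Let $E>0$ and $\hat C\ge0$. Suppose that $\Gamma(cE)$ converges for some $c>1$ and that $M:=E-\hat C-\Gamma(E)>0$. Then there is $U^*$ with $0\le U^*\le E$ and $U^*=\hat C+\Gamma(U^*)$ such that the following hold for $0\le U\le U^*$.*

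*(i) The series $\sum_j\Gamma'(U)^j=(I-\Gamma'(U))^{-1}$ converges, and $(I-\Gamma'(U))^{-1}M\le E$.*

*(ii) Let $A\ge0$ and $C\le\hat C$ satisfy $U+A\le C+\Gamma(U)$, and put $S=(I-\Gamma'(U))^{-1}A$. Then $S\ge A$, $U+S\le U^*$, and*

$$U+S+\mathcal R(U,S)\le C+\Gamma(U+S),$$

*with equality if $U+A=C+\Gamma(U)$.*

*(iii) Let $\ell_0$ be a nonnegative linear functional and $\ell=\ell_0\circ(I-\Gamma'(U^*))^{-1}$. In the situation of (ii), $\ell(\mathcal R(U,S))\le\frac12\ell(A)$.*

**Proof.** The iterates of $U\mapsto\hat C+\Gamma(U)$, started at $0$, increase and are bounded by $E$. Let $U^*$ be their limit. Then $V=E-U^*$ satisfies

$$V=M+\Gamma(E)-\Gamma(U^*)\ge M+\Gamma'(U)V.$$

Hence all partial sums of $\sum_j\Gamma'(U)^jM$ are at most $V\le E$. Since $M>0$, this proves (i).

For (ii), observe that

$$U^*-U\ge A+\Gamma(U^*)-\Gamma(U)\ge A+\Gamma'(U)(U^*-U).$$

The operator $(I-\Gamma'(U))^{-1}$ preserves order, so $U^*-U\ge S$. The other assertions follow from $S=A+\Gamma'(U)S$ and the definition of $\mathcal R$.

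Finally, $\ell(\Gamma'(U^*)S)=\ell(S)-\ell_0(S)\le\ell(S)$. By (2.2) and (ii),

$$2\ell(\mathcal R(U,S))\le\ell\big(\Gamma'(U^*)S-\Gamma'(U)S\big)\le\ell\big(S-\Gamma'(U)S\big)=\ell(A).\qquad\square$$

We now connect these majorants with $f$. Put

$$G(v)=\sum_{k\ge2}B_kv^k,\qquad R(v,s)=G(v+s)-G(v)-G'(v)s,$$

so that $f'(x_0)^{-1}f(x_0+v)=v-b-G(v)$. For $v\in X$ and $(t,Q)\ge0$, write

$$v\lhd(t,Q)\quad\text{if}\quad vv^*\le tQ,\qquad\text{equivalently if}\quad\begin{pmatrix}t&v^*\\v&Q\end{pmatrix}\ge0 .$$

This relation replaces the usual bound $\|v\|\le t$. Note that

$$v\lhd(t,cP)\iff|v|_P^2\le ct. \tag{2.4}$$

**Lemma 2.3.** *Let $v\lhd U$ and $s\lhd S$. Then $v\pm s\lhd U+S$. Moreover, whenever the majorizing series converge,*

$$G(v)\lhd\Gamma(U),\qquad G'(v)s\lhd\Gamma'(U)S,\qquad R(v,s)\lhd\mathcal R(U,S).$$

*If $\sum_j\Gamma'(U)^j$ converges, then $I-G'(v)$ is invertible and $(I-G'(v))^{-1}s\lhd(I-\Gamma'(U))^{-1}S$.*

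**Proof.** The block form shows that $\lhd$ is preserved by sums and limits, and it is clearly preserved by changes of sign. Applying this to tails, we see that a series of vectors converges if a majorizing series does.

If $v_i\lhd(t_i,Q_i)$ for $1\le i\le k$, then $\bigotimes_iv_iv_i^*\le t_1\cdots t_k\bigotimes_iQ_i$. Therefore

$$B_k(v_1,\dots,v_k)\lhd\big(t_1\cdots t_k,\ B_k(Q_1\otimes\cdots\otimes Q_k)B_k^*\big).$$

Expanding and summing term by term gives the three displayed relations. It follows that $G'(v)^js\lhd\Gamma'(U)^jS$ for all $j$. Every $s$ has a majorant, for instance $(1,ss^*)$, so the Neumann series gives the last assertion. $\square$

## 3. Comparison with Smale's invariant

For a norm on $X$, let $\Sigma$ be the convex hull of $\{vv^*:\|v\|\le1\}$. This set is compact, and it contains $0$ and a positive definite matrix.

**Lemma 3.1.** *Suppose that $\gamma\le1$. For each $C\in\alpha_*\Sigma$ there is $P\in\bar t\,\Sigma$ with $P=C+\mathcal G(P)$.*

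**Proof.** Let $Q=t\sum_ip_iv_iv_i^*\in t\Sigma$, where $t<1$, $\|v_i\|\le1$, and the $p_i$ are convex weights. Then

$$B_kQ^{\otimes k}B_k^*=t^k\sum_{i_1,\dots,i_k}p_{i_1}\cdots p_{i_k}\,B_k(v_{i_1},\dots,v_{i_k})\,B_k(v_{i_1},\dots,v_{i_k})^* .$$

This lies in $t^k\Sigma$ because $\|B_k\|\le1$. Hence $\mathcal G(t\Sigma)\subseteq g(t)\Sigma$, and the map $Q\mapsto C+\mathcal G(Q)$ sends $\bar t\,\Sigma$ into itself. Its iterates from $0$ increase and are bounded. By monotone convergence their limit is a fixed point. $\square$

**Theorem 3.1.** *We have $\bar\alpha\le\alpha$ for every norm on $X$. Conversely, if $(z,P)$ is a certificate of value $a$, then in the norm $|\cdot|_P$ one has $\gamma\le1$ and $\beta\le\sqrt z=(1+\sqrt2)a$. In particular,*

$$\bar\alpha\le\hat\alpha\le(1+\sqrt2)\,\bar\alpha .$$

**Proof.** Fix a norm and a positive number $a\ge\alpha$. Multiplying the norm by a constant does not change $\alpha$, so we may assume that $\|b\|=a$ and $\gamma\le1$. Take a positive definite $Z\in\Sigma$ and $0<\varepsilon<1$, and apply Lemma 3.1 to

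$$C=\alpha_*\big((1-\varepsilon)a^{-2}bb^*+\varepsilon Z\big).$$

The resulting $P$ is positive definite and satisfies (1.2) with $z=a^2/((1-\varepsilon)\alpha_*)$. This certificate has value $a/\sqrt{1-\varepsilon}$. Letting $\varepsilon\to0$ and $a\downarrow\alpha$ gives $\bar\alpha\le\alpha$.

For the converse, choose coordinates in which $P=I$. Then (1.2) gives $bb^*\le zI$ and $B_kB_k^*\le I$. Thus $\|b\|_2\le\sqrt z$ and $\|B_k(v_1,\dots,v_k)\|_2\le\prod_i\|v_i\|_2$. $\square$

In particular, restricting $\alpha$ to inner product norms costs at most the factor $1+\sqrt2$, in any dimension. Over $\mathbb C$, the invariant $\bar\alpha$ also governs, up to an absolute constant, every test based on an invariant ball for the simplified Newton map.

**Corollary 3.1.** *Let $X=\mathbb C^N$ and $\Phi(x)=x-f'(x_0)^{-1}f(x)$. If $\bar\alpha<\alpha_*$, then $\Phi$ maps an ellipsoid centered at $x_0$ into itself. If, in some norm, $\Phi$ is holomorphic on an open ball centered at $x_0$ and maps it into its closure, then $\bar\alpha\le e$.*

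**Proof.** Take a certificate with $z<\alpha_*$. If $|v|_P^2\le\bar t$, then $v\lhd(\bar t,P)$. Since $b\lhd(z,z^{-1}bb^*)$, Lemma 2.3 gives $b+G(v)\lhd(\bar t,P)$. This is the first assertion.

For the second, scale the norm so that the radius is $1$. Then $\beta\le1$, and Cauchy's estimate gives $\|B_kv^k\|\le1$ for $\|v\|\le1$. The polarization inequality yields $\|B_k\|\le k^k/k!\le e^{k-1}$. Hence $\bar\alpha\le\alpha\le e$. $\square$

The next statement shows that $\hat\alpha$ itself cannot be tested exactly. The reduction is of the kind used by Rosenfeld [15].

**Proposition 3.1.** *No algorithm decides, for quadratic maps with rational coefficients and $x_0=0$, whether $\hat\alpha\le1$.*

**Proof.** The joint spectral radius $\varrho$ of two $p\times p$ matrices $A_1,A_2$ is the infimum of $\max_i\|A_i\|$ over all operator norms [16]. For rational matrices it is undecidable whether $\varrho\le1$ [4].

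Let $X$ be the direct sum of the span of $e_1,e_2$ and the space $Y$ on which the $A_i$ act. Put $b=e_1$, $B_2(e_1,e_1)=e_2$, and $B_2(e_i,u)=B_2(u,e_i)=A_iu$ for $u\in Y$. Let $B_2$ vanish on all other pairs of basis vectors. Fix $a>1$.

If $\max_i\|A_i\|\le a$, then the norm $|w_1|+|w_2|+\|u\|$ of $w_1e_1+w_2e_2+u$ gives $\alpha\le a$. Conversely, suppose that $\alpha\le a$ in a norm scaled so that $\|e_1\|=1$. Then $\|B_2\|\le a$, so $\|e_2\|\le a$ and $\max_i\|A_i\|\le a^2$. Thus $\hat\alpha\le1$ if and only if $\varrho\le1$. $\square$

## 4. Convergence analysis

Applying the classical theorem in the norm $|\cdot|_P$ would lose the factor $1+\sqrt2$. The majorants of Section 2 avoid this loss. For a sequence generated by Algorithm 1.1, write

$$v_n=x_n-x_0,\qquad F_n=f'(x_0)^{-1}f(x_n),\qquad\rho_n=f'(x_0)^{-1}r_n,\qquad u_n=\rho_n-F_n .$$

Then $F_0=-b$ and

$$(I-G'(v_n))s_n=u_n,\qquad F_{n+1}=\rho_n-R(v_n,s_n). \tag{4.1}$$

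Fix a certificate $(z,P)$ and $0<\lambda<1$. Let $E=(t,\lambda P)$ with $0<t\le\bar t$, and let $\hat C\ge0$ satisfy $E-\hat C-\Gamma(E)>0$. Let $U^*$ be given by Lemma 2.2. We say that a triple $(U_n,H_n,C_n)$ of nonnegative pairs *controls* $x_n$ if

$$v_n\lhd U_n\le U^*,\qquad F_n\lhd H_n,\qquad U_n+H_n\le C_n+\Gamma(U_n),\qquad C_n\le\hat C .$$

For example, $(0,C_0,C_0)$ controls $x_0$ if $b\lhd C_0\le\hat C$. The scalar component of $H_n$ is denoted by $h_n$.

**Lemma 4.1.** *Suppose that $(U_n,H_n,C_n)$ controls $x_n$.*

*(i) The derivative $f'(x_n)$ is invertible, $U_n+H_n\le E$, and $|F_n|_P^2\le\lambda h_n$.*

*(ii) Let $\rho_n\lhd D_n$ with $C_{n+1}:=C_n+2D_n\le\hat C$. Choose any $A_n$ with $u_n\lhd A_n\le H_n+D_n$, and put*

$$S_n=(I-\Gamma'(U_n))^{-1}A_n,\qquad U_{n+1}=U_n+S_n,\qquad H_{n+1}=\mathcal R(U_n,S_n)+D_n .$$

*Then $s_n\lhd S_n$, and $(U_{n+1},H_{n+1},C_{n+1})$ controls $x_{n+1}$.*

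*(iii) If (ii) applies at every step, then $\{x_n\}$ converges to a zero $x^*$ of $f$, and $f'(x^*)$ is invertible.*

**Proof.** (i) Invertibility follows from Lemmas 2.2(i) and 2.3. Also $U_n+H_n\le\hat C+\Gamma(U^*)=U^*\le E$. The bound on $F_n$ now follows from (2.4).

(ii) By (4.1) and Lemma 2.3, $s_n\lhd S_n$. Lemma 2.2(ii), with $C=C_n+D_n$, gives $U_{n+1}\le U^*$ and

$$U_{n+1}+\mathcal R(U_n,S_n)\le C_n+D_n+\Gamma(U_{n+1}).$$

Add $D_n$ to both sides. The remaining relation $F_{n+1}\lhd H_{n+1}$ follows from (4.1) and Lemma 2.3.

(iii) Since $\sum S_n\le U^*$, the sequence $\{v_n\}$ converges to some $v^*\lhd U^*$, and $I-G'(v^*)$ is invertible. Since $\sum D_n\le\hat C$, we have $\rho_n\to0$. Hence $F_n\to0$ by (4.1). $\square$

**Theorem 4.1.** *Let $(z,P)$ be a certificate of value $a$, and let $\eta\ge0$ satisfy*

$$a\,(1+1.1\eta)^2<3-2\sqrt2. \tag{4.2}$$

*Then every sequence generated by Algorithm 1.1 with*

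$$|f'(x_0)^{-1}r_n|_P\le\eta\,|f'(x_0)^{-1}f(x_n)|_P^2 \tag{4.3}$$

*is well defined, satisfies $|x_n-x_0|_P^2\le\bar t$, and converges quadratically to a nonsingular zero of $f$. In particular, Newton's method converges if $\bar\alpha<3-2\sqrt2$. This constant cannot be increased.*

**Proof.** Let $\lambda=\sqrt{a/\alpha_*}$, so that $\lambda^4\alpha_*=z$ and $\lambda(1+1.1\eta)<1$. Put

$$E=\lambda(\bar t,P),\qquad C_0=\lambda^2(\alpha_*,z^{-1}bb^*),\qquad\hat C=C_0+1.1\eta\lambda E .$$

Then $b\lhd C_0$. By (1.2) and (2.2), $C_0+\Gamma(E)\le\lambda^2(\bar t,P)=\lambda E$. Hence $E-\hat C-\Gamma(E)>0$.

We apply Lemma 4.1 inductively with

$$D_n=\eta\,\bar t^{-1/2}h_nE,\qquad A_n=H_n+D_n .$$

Suppose that $x_0,\dots,x_n$ are controlled. By (4.3) and Lemma 4.1(i), $|\rho_n|_P\le\eta\lambda h_n$. By (2.4), this says that $\rho_n\lhd D_n$.

Since $S_j\ge A_j\ge H_j$ for $j<n$, we have $\sum_{j\le n}H_j\le U_n+H_n\le E$. Thus $\sum_{j\le n}h_j\le\lambda\bar t$, and

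$$C_{n+1}=C_0+2\sum_{j\le n}D_j\le C_0+2\sqrt{\bar t}\,\eta\lambda E\le\hat C,$$

because $2\sqrt{\bar t}<1.1$. The induction continues, and Lemma 4.1(iii) gives convergence. The bound on $x_n-x_0$ follows from $v_n\lhd E$. The convergence is quadratic because $f'(x^*)$ is invertible and $r_n=O(\|x_n-x^*\|^2)$.

For the last assertion, take $f(t)=a-t+g(t)$ and $x_0=0$, with $\alpha_*<a<1$. Then $\bar\alpha\le\alpha=a$. The Newton iterates are real, but $f$ has no real zero. $\square$

**Remark 4.1.** Other power series majorants can be treated in the same way. Let $g(t)=\sum_{k\ge2}a_kt^k$ with $a_k\ge0$, let $\bar t>0$ satisfy $g(\bar t)<\bar t$, and put $\alpha_*=\bar t-g(\bar t)$. Assume that $B_k=0$ whenever $a_k=0$, and give the remaining terms of $\mathcal G$ the weights $1/a_k$. The weights cancel in Lemma 2.3, and Lemma 3.1 holds when $\|B_k\|\le a_k$. The convergence proof is unchanged, with $2\sqrt{\bar t}$ in place of $1.1$. For $g(t)=t^2$ and $\bar t=1/2$, one obtains a single test for quadratic maps that contains the strict Kantorovich criterion in every norm.

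## 5. Computation of certificates

The *distortion* of a norm is the ratio of its maximum to its minimum on the Euclidean unit sphere. In this section $f$ is a polynomial map, given by the list of all its coefficients up to its degree. These coefficients and $x_0$ have rational real and imaginary parts.

**Theorem 5.1.** *There is a deterministic algorithm that, given $f$, $x_0$ and rational numbers $a>0$, $\kappa\ge1$ and $0<\varepsilon\le1/2$, does one of the following:*

*(a) returns a certificate of value at most $(1+\varepsilon)a$;*

*(b) reports correctly that $\alpha>a$ in every norm of distortion at most $\kappa$.*

*It solves $O(\log(N\kappa/\varepsilon))$ linear systems in at most $N^2$ real unknowns, and its running time is polynomial in the bit length of the input.*

**Proof.** Choose a rational $z$ with $(1+\varepsilon)a^2\le\alpha_*z\le(1+\varepsilon)^2a^2$. Put $r^2=\|b\|_2^2/a^2$ and

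$$L=r^2\kappa^2,\qquad\delta=\frac{\varepsilon r^2}{36N\kappa^2},\qquad J=\Big\lceil\log_2\frac{2L^2}{\delta^2}\Big\rceil,\qquad\delta'=\frac{\delta^2}{2JL}.$$

We first assume that some norm of distortion at most $\kappa$ has $\alpha\le a$, and construct a certificate without using that norm.

Scale the norm so that $\|b\|=a$, and hence $\gamma\le1$. Its unit ball lies between the Euclidean balls of radii $r/\kappa$ and $r\kappa$. So $\Sigma$ contains $r^2(N\kappa^2)^{-1}I$, and all elements of $\Sigma$ have trace at most $L$. It follows that

$$z^{-1}bb^*+3\delta I\in\Big(\frac{\alpha_*}{1+\varepsilon}+\frac\varepsilon{12}\Big)\Sigma\subseteq\alpha_*\Sigma .$$

By Lemma 3.1 there is a matrix $E$ with $E=z^{-1}bb^*+3\delta I+\mathcal G(E)$ and $\operatorname{tr}E\le L$.

Apply Lemma 2.2 to the matrix component alone, with $\hat C=z^{-1}bb^*+2\delta I$, $M=\delta I$ and $\ell_0=\operatorname{tr}$. Then $\ell(I)\le L/\delta$, and $\ell(Q)\ge\operatorname{tr}Q$ for $Q\ge0$.

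The algorithm is an inexact Newton iteration on matrices. It starts with $Q_0=0$ and $H_0=z^{-1}bb^*+\delta I$. For $j=0,\dots,J-1$, it solves

$$(I-\mathcal G'(Q_j))S=H_j+\tfrac12\delta'I$$

and rounds $S$ to a Hermitian matrix $S_j$ on a fixed dyadic grid, with error at most $\delta\delta'/(4L)$ in the spectral norm. It then sets $Q_{j+1}=Q_j+S_j$ and $H_{j+1}=\mathcal R(Q_j,S_j)$.

Let $D_j=(I-\mathcal G'(Q_j))S_j-H_j$. If $0\le Q_j\le U^*$, Lemma 2.2(i) gives $\mathcal G'(Q_j)I\le(L/\delta)I$. The bound on the rounding error then gives $0\le D_j\le\delta'I$. Since $J\delta'\le\delta$, Lemma 2.2(ii) and (iii) apply inductively with $A=H_j+D_j$. They yield $0\le Q_j\le U^*$ and

$$Q_j+H_j=H_0+\sum_{i<j}D_i+\mathcal G(Q_j),\qquad\ell(H_{j+1})\le\tfrac12\ell(H_j)+\tfrac12\ell(D_j).$$

Here $\ell(H_0)\le L^2/\delta$ and $\ell(D_j)\le\delta/2$. Therefore

$$\operatorname{tr}H_J\le2^{-J}L^2/\delta+\delta/2\le\delta .$$

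Hence $Q_J\ge z^{-1}bb^*+\mathcal G(Q_J)$. Also $Q_J\ge S_0\ge\delta I$. Thus $(z,Q_J)$ is a certificate.

On an arbitrary input, the algorithm performs the same steps. It reports (b) if a linear system is singular, if an entry of some $Q_j$ exceeds $L$ in modulus, or if an exact check shows that $(z,Q_J)$ is not a certificate. By what we have proved, this report is correct.

It remains to bound the cost. All $Q_j$ have polynomial bit length. If $G(v)=\sum_\nu c_\nu v^\nu$ in multi-index notation, then

$$\mathcal G(Q)=\sum_{|\nu|=|\mu|}\frac{\mu!}{|\mu|!}\,\big([v^\mu](Qv)^\nu\big)\,c_\nu c_\mu^*,$$

where $[v^\mu]$ extracts a coefficient. This is computable in time polynomial in the dense size of $f$ and the bit length of $Q$. So is $\mathcal G'(Q)$, by interpolation along each coordinate direction. Everything else is rational linear algebra. $\square$

Tensor powers reduce the factor $1+\sqrt2$ in Theorem 3.1, so that a nearly optimal norm can be found as well.

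**Corollary 5.1.** *Fix the degree of $f$ and an integer $m\ge1$. In polynomial time one can either report (b) correctly, or return a positive definite matrix $P$ of order $N^m$ such that $\alpha\le3^{1/m}a$ in the norm whose unit ball is the convex hull of $K=\{v\in X:|v^{\otimes m}|_P\le1\}$.*

**Proof.** On $X^{\otimes m}$, consider the polynomial map with data $\tilde b=b^{\otimes m}$ and

$$\tilde B_k\Big(\bigotimes_iv_{1i},\dots,\bigotimes_iv_{ki}\Big)=\bigotimes_iB_k(v_{1i},\dots,v_{ki}).$$

It has polynomial size. Suppose that a norm on $X$ has $\alpha\le a$ and distortion at most $\kappa$. Its projective tensor power has distortion at most $(N\kappa)^m$, and satisfies $\|\tilde b\|\le\beta^m$ and $\|\tilde B_k\|\le\|B_k\|^m$. The new map therefore has invariant at most $a^m$ in that norm.

Apply Theorem 5.1 to the new map with the parameters $a^m$, $(N\kappa)^m$ and $\varepsilon=1/5$. A negative report implies (b) for $f$. Otherwise Theorem 3.1 gives $|\tilde b|_P\le\frac65(1+\sqrt2)a^m\le3a^m$, and each $\tilde B_k$ has norm at most $1$ with respect to $|\cdot|_P$.

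The set $K$ is a compact balanced neighborhood of $0$, and $B_k(K,\dots,K)\subseteq K$. By multilinearity the same inclusion holds for its convex hull. Hence $\gamma\le1$ and $\beta\le3^{1/m}a$ in the resulting norm. $\square$

## 6. Applications to approximate zeros

We first give explicit error estimates.

**Theorem 6.1.** *Let $(z,P)$ be a certificate. Suppose that $0<\xi<1$, $4\eta^2\le\xi^3$ and $y:=(1+\xi)^6z<\alpha_*$. Let $q$ and $t^*$ correspond to $y$. Then every sequence generated by Algorithm 1.1 with (4.3) converges to a zero $x^*$, and*

$$|x_n-x^*|_P^2\le q^{2^n-1}t^*,\qquad|F_n|_P^2\le q^{2^n-1}y. \tag{6.1}$$

*Moreover, there is an inner product norm $\|\cdot\|_W$, independent of the sequence, such that*

$$\|R(v_n,s_n)\|_W^2\le\tfrac12\,q^{2^n}\|u_n\|_W^2. \tag{6.2}$$

**Proof.** Let $\lambda=1/(1+\xi)>1/2$, and put

$$E=(\bar t,\lambda P),\qquad C_0=(\lambda^4y,\ \lambda^2z^{-1}bb^*),\qquad\hat C=\big(y,\ \lambda^2z^{-1}bb^*+\tfrac12\xi\lambda P\big).$$

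Since $\lambda^6y=z$, we have $b\lhd C_0$. By (1.2) and (2.2),

$$E-\hat C-\Gamma(E)\ge\big(\alpha_*-y,\ \xi\lambda(\lambda-\tfrac12)P\big)>0.$$

We apply Lemma 4.1 with

$$d_n=\xi\lambda^{-n}h_n^2,\qquad D_n=\big(d_n,\ \tfrac14\xi^2\lambda^{n+2}P\big),\qquad A_n=\Big(h_n+d_n,\ \frac{u_nu_n^*}{h_n+d_n}\Big).$$

If $x_n$ is controlled, then $|\rho_n|_P^2\le\eta^2\lambda^2h_n^2\le\frac14\xi^3\lambda^2h_n^2$. So $\rho_n\lhd D_n$, and consequently $u_n\lhd A_n\le H_n+D_n$.

Let $t_n$ and $\sigma_n$ be the scalar components of $U_n$ and $S_n$. We show by induction that $x_n$ is controlled and that

$$t_n\le\tau_n,\qquad0<h_n\le\lambda^{n+4}\varphi_n. \tag{6.3}$$

This holds for $n=0$. Assume it up to $n$.

For $j\le n$ we have $h_j\le h_0$ and $d_j\le\xi\varphi_jh_j$. Since $\sum\varphi_j\le\sum\Delta_j=t^*<1/2$, we obtain

$$h_0+2\sum_{j\le n}d_j\le(1+\xi)h_0\le y.$$

Also $2\sum_{j\ge0}\frac14\xi^2\lambda^{j+2}=\frac12\xi\lambda$. Thus $C_{n+1}\le\hat C$, and $x_{n+1}$ is controlled.

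Write $h_n+d_n=\omega\varphi_n$. Since $d_n\le\xi h_n$, we have $\omega\le\lambda^{n+3}$. Then

$$\sigma_n=\frac{h_n+d_n}{1-g'(t_n)}\le\omega\Delta_n,$$

so $t_{n+1}\le\tau_{n+1}$. By (2.2) and (2.3),

$$\mathcal R(t_n,\sigma_n)\le\omega^2\varphi_{n+1},\qquad d_n\le\xi\lambda^{-n}\omega^2\varphi_{n+1}. \tag{6.4}$$

Since $1+\xi\lambda^{-n}\le\lambda^{-n-1}$, adding these inequalities gives $h_{n+1}\le\lambda^{n+5}\varphi_{n+1}$. Also $h_{n+1}\ge d_n>0$. This completes the induction.

Convergence follows from Lemma 4.1(iii). Furthermore,

$$x^*-x_n\lhd\sum_{j\ge n}S_j\le(t^*-\tau_n,P),\qquad|F_n|_P^2\le\varphi_n.$$

Lemma 2.1 now gives (6.1).

Finally, take $\ell_0(t,Q)=\operatorname{tr}Q$ in Lemma 2.2(iii). Then $\ell(t,Q)=\operatorname{tr}(WQ)$ for a matrix $W\ge I$ that is determined by $\Gamma'(U^*)$, and so does not depend on the sequence. Put $\|v\|_W^2=v^*Wv$. From $R(v_n,s_n)\lhd\mathcal R(U_n,S_n)$ and (6.4),

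$$\|R(v_n,s_n)\|_W^2\le\mathcal R(t_n,\sigma_n)\,\ell(\mathcal R(U_n,S_n))\le\omega^2\varphi_{n+1}\,\frac{\|u_n\|_W^2}{2\omega\varphi_n}.$$

Since $\omega\le1$, Lemma 2.1 gives (6.2). $\square$

For Newton's method and $z<\alpha_*$, one may let $\xi\to0$. Then (6.1) holds with $y=z$.

The following notion is that of [22,18], required here of all admissible sequences.

**Definition 6.1.** Fix a norm and a tolerance $\eta$. Let $e(x_n)$ be one of $\|x_n-x^*\|$, $\|x_{n+1}-x_n\|$ and $\|f'(x_0)^{-1}f(x_n)\|$. The point $x_0$ is an *approximate zero in the sense of $e$* if every sequence generated by Algorithm 1.1 with (1.1) is well defined and satisfies $e(x_{n+1})\le2^{-2^n}e(x_n)$ for all $n\ge0$.

**Theorem 6.2.** *Let*

$$\bar\alpha_0=\frac{(\sqrt2-1)(\sqrt{41}-5)}4=0.14529\ldots$$

*(i) If $\bar\alpha<\bar\alpha_0$, there are an inner product norm and a positive tolerance for which $x_0$ is an approximate zero in the sense of $\|f'(x_0)^{-1}f(x_n)\|$.*

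*(ii) For each $a>\bar\alpha_0$ there is a rational map, in some dimension, with $\bar\alpha\le a$ for which $x_0$ is not an approximate zero in any norm or in any of the three senses, even with $\eta=0$.*

**Proof.** By (2.1), $q(y)=1/4$ at $y_0=(33-5\sqrt{41})/8$. One checks that $\bar\alpha_0=\sqrt{\alpha_*y_0}$.

(i) Take a certificate with $z<y_0$, and choose $0<\xi\le1/3$ with $(1+\xi)^6z\le y_0$. Put $\eta=\frac12\xi^{3/2}<0.1$. In Theorem 6.1 we then have $y\le q\le1/4$.

Let $\|\cdot\|$ be a multiple of $\|\cdot\|_W$ such that $|v|_P\le\|v\|\le\chi|v|_P$ for some $\chi\ge1$. Use the tolerance $\eta\chi^{-2}$ in (1.1). Then (4.3) holds, and (6.1) gives

$$\|\rho_n\|\le\eta\,|F_n|_P\,\|F_n\|\le\eta\,2^{-2^n}\|F_n\|.$$

By (4.1) and (6.2),

$$\|F_{n+1}\|\le\|\rho_n\|+\frac{2^{-2^n}}{\sqrt2}\big(\|F_n\|+\|\rho_n\|\big)\le\Big(\eta+\frac{1+\eta}{\sqrt2}\Big)2^{-2^n}\|F_n\|\le2^{-2^n}\|F_n\| .$$

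(ii) The construction follows the description of Newton iterates by the Strahler numbers of trees [9]. Choose $y\in(y_0,\alpha_*)$ with $\sqrt{\alpha_*y}\le a$, so that $q>1/4$. Let $m$ be large and put $c=\sqrt{\varphi_m}/(2\Delta_m)$.

Use coordinates $w_0,\dots,w_m$, and write $T_j=\sum_{i<j}w_i$. Define $f(w)=w-ye_0-G(w)$, with $x_0=0$, by $G_0=0$ and

$$G_j(w)=\mathcal R(T_{j-1},w_{j-1})+g'(T_j)w_j\qquad(1\le j<m),$$

$$G_m(w)=\mathcal R(T_{m-1},w_{m-1})+g'(T_m)w_m+cw_m^2 .$$

Here $\mathcal R$ is the scalar remainder. To describe $B_k(e_{i_1},\dots,e_{i_k})$, let $j$ be the largest index. The value is $e_j$ if $j$ occurs once, and $e_{j+1}$ if $j<m$ occurs more than once. If $m$ occurs more than once the value is $0$, except that $B_2(e_m,e_m)=ce_m$.

It follows that for $P=\operatorname{diag}(p)$ the matrix $\mathcal G(P)$ is diagonal, with entries $G_j(p)$ in which $c$ is replaced by $c^2$. Take $p=(\Delta_0,\dots,\Delta_{m-1},2\Delta_m)$. The identities

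$$\Delta_0=y,\qquad\varphi_j+g'(\tau_j)\Delta_j=\Delta_j,\qquad4c^2\Delta_m^2=\varphi_m,$$

together with (2.3), show that (1.2) holds with equality for $z=y$. Thus $\bar\alpha\le a$, and Newton's method converges by Theorem 4.1.

For $n\le m$, at the point $(\Delta_0,\dots,\Delta_{n-1},0,\dots,0)$ we have $f=-\varphi_ne_n$ and $f'e_n=(1-g'(\tau_n))e_n$. By induction, this point is $x_n$.

From $x_m$ onward only the last coordinate moves. It follows Newton's method, started at $0$, for

$$\psi(w)=\varphi_m-(1-g'(\tau_m))w+cw^2 .$$

As $m\to\infty$, we have $c\varphi_m\to0$ and $1-g'(\tau_m)\to1-g'(t^*)>0$. So for large $m$ the polynomial $\psi$ has two positive zeros, and $-1\le\psi'<0$ along the iteration. Successive values of $\psi$ therefore satisfy $\psi_{j+1}\ge c\psi_j^2$, whence $c\psi_j\ge(c\varphi_m)^{2^j}$. In any norm,

$$\liminf_{n\to\infty}\|F_n\|^{2^{-n}}\ge(c\varphi_m)^{2^{-m}}=\Big(\frac{\varphi_m^{3/2}}{2\Delta_m}\Big)^{2^{-m}} .$$

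By Lemma 2.1 the right side tends to $\sqrt q>1/2$ as $m\to\infty$. On the other hand, $\|F_n\|$ is at most a constant times each of the three measures in Definition 6.1. An approximate zero would thus have $\limsup\|F_n\|^{2^{-n}}\le1/2$. $\square$

The following example shows that the factor $1+\sqrt2$ in Theorem 3.1 is sharp, and that Theorem 4.1 can apply when Smale's and Kantorovich's criteria fail in every norm.

**Example 6.1.** Let $c>0$, $x_0=0$, and

$$f(w)=\big(w_1-c-w_N^2,\ \ w_2-w_1^2,\ \ \dots,\ \ w_N-w_{N-1}^2\big)^T .$$

Here $b=ce_1$ and $B_2(e_j,e_j)=e_{j+1}$, with indices modulo $N$. In any norm, $\gamma\|e_{j+1}\|\le(\gamma\|e_j\|)^2$. Going once around the cycle gives $\gamma\|e_1\|\ge1$, so $\alpha\ge c$. Equality holds for the maximum norm, and hence $\hat\alpha=c$.

Whatever the norm, Smale's criterion and the criterion of [18] therefore fail for $c>\alpha_*=0.1715\ldots$, and Kantorovich's criterion fails for $c>1/4$.

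For $0<p<1$, the matrix $P=\operatorname{diag}(p,p^2,p^4,\dots,p^{2^{N-1}})$ satisfies (1.2) with $z=c^2/(p-p^{2^N})$. Consequently

$$\bar\alpha\le\frac{(\sqrt2-1)\,c}{\sqrt{\mu_N}},\qquad\mu_N=\max_{0<p<1}\big(p-p^{2^N}\big).$$

Since $\mu_N\to1$, Theorem 3.1 shows that $\hat\alpha/\bar\alpha\to1+\sqrt2$ as $N\to\infty$. Criterion (4.2) holds for $c<(\sqrt2-1)\sqrt{\mu_N}/(1+1.1\eta)^2$. Table 1 lists this bound, rounded down.

**Table 1.** Values of $c$ up to which Theorem 4.1 applies.

| $N$ | $\eta=0$ | $\eta=0.01$ | $\eta=0.1$ |
|---|---|---|---|
| 2 | 0.284 | 0.278 | 0.231 |
| 3 | 0.333 | 0.326 | 0.271 |
| 4 | 0.365 | 0.357 | 0.296 |
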